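# Sublinear and Nearly Linear Bounds for Nonnegative Factors of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the inner dimension $q$ must be for a nonnegative matrix with $n$ rows and rank $r$ to be a product of two nonnegative matrices. We prove that for every fixed $r$ there is $c_r>0$ such that $q=O(n^{1-c_r})$ always suffices. Equivalently, every $n$-vertex polytope of fixed dimension is a projection of a polytope with $O(n^{1-c})$ facets. To our knowledge, even $q=o(n)$ was known only for $r\le3$. We also prove that $c_r$ must tend to zero as $r$ grows. Rank $15$ can already require $q\ge n^{3/5-o(1)}$, which disproves the conjecture of Kwan, Sauermann and Zhao that $O(\sqrt n)$ suffices in every fixed dimension. Finally, rank $O(\log^2n)$ can require $q$ to be linear in $n$, even when a relative error of 7% is allowed.

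## 1 Introduction

This paper is concerned with the following quantity.

**Definition 1 (Worst-case size of nonnegative factors).** The nonnegative rank $\operatorname{rank}_+(M)$ of a nonnegative matrix $M$ is the least $q$ such that $M=XY$, where $X\ge0$ has $q$ columns and $Y\ge0$ has $q$ rows. Let $q_r(n)$ be the largest nonnegative rank of a nonnegative matrix with rank at most $r$, at most $n$ rows, and any number of columns.

Xu, Yin, Wen and Zhang [21] proposed to recover a nonnegative rank-$r$ matrix $M$ from its entries in a set $\Omega$ by solving
$$\min\{\|\mathcal P_\Omega(XY-M)\|_F^2:\ X\ge0,\ Y\ge0\}\tag{1}$$
with a prescribed inner dimension $q$. They pointed out that $q$ may have to exceed $r$. If $q\ge\operatorname{rank}_+(M)$, then $M$ is an optimal product in (1) for every $\Omega$. Otherwise no sample set and no solver can make (1) return $M$. Thus $q_r(n)$ is the inner dimension that the model needs when only the rank is known.

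Trivially $q_r(n)\le n$. The basic question is whether low rank gives any real improvement on this, and how much. We prove the following three bounds for large $n$, where $c,C>0$ are absolute constants:
$$q_r(n)\le C_r\,n^{1-c_r}\quad\text{for every fixed } r,\text{ with } c_r>0,\tag{2}$$
$$q_r(n)\ge n^{1-C/\log r}\quad\text{for every fixed } r\ge3,\tag{3}$$
$$q_r(n)\ge c\,n\quad\text{for } r\ge C\log^2n.\tag{4}$$
So bounded rank always saves a power of $n$, but no single power is saved at all ranks.

The same question arises in linear programming. The extension complexity of a polytope is the least number of facets of a polytope that projects onto it. By Yannakakis's theorem [22], $q_r(n)$ equals the largest extension complexity of a polytope with dimension at most $r-1$ and at most $n$ facets [13, Lemma 2.4]. By polarity, "facets" may be replaced by "vertices".

### 1.1 Related Bounds

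Rank and nonnegative rank agree for $r\le2$ [7]. For $r=3$, the case of polygons, it was once conjectured that the trivial bound is attained [3]. Shitov [19] and Padrol and Pfeifle [16] proved $q_3(n)\le(6n+6)/7$. Shitov then proved $q_3(n)=o(n)$ and later $q_3(n)=O(n^{2/3})$ [20]. For $r\ge4$ we know of no earlier bound $q_r(n)=o(n)$.

In the other direction, counting parameters gives $q_r(n)=\Omega(\sqrt n)$ for fixed $r\ge3$ [9, 15]. Kwan, Sauermann and Zhao [13] showed that $\sqrt n$ is the right order for random polytopes and for the worst polygons inscribed in a circle. They conjectured that $O(\sqrt n)$ holds for all polytopes of any fixed dimension. Answering a question of Hrubeš [11], they also constructed matrices with rank $\exp(O(\sqrt{\log n}\log\log n))$ and nonnegative rank $n^{1-o(1)}$. Bound (3) refutes their conjecture, and (4) improves both parameters of their construction.

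Our proofs use several earlier ideas. Subtracting shared nonnegative vectors to cancel the difficult entries is taken from [20, 13]. Rapidly growing subsequences are extracted by Ramsey arguments in [5, 17], and the passage to classes of linear size follows positive-fraction Erdős–Szekeres theorems [2, 14]. The new step is Lemma 2.2. It merges vectors with arbitrary weights, so a constant saving can be repeated logarithmically many times.

The lower bounds use the corruption method [18], applied to nonnegative rank as in [4]. The Fourier estimate is of the kind used for distance sets [8], and Fourier analysis was applied to matrices of constant sign-rank in [10]. Lemma 3.2 is a one-sided, relative-error version of cut-norm sampling [1]; see [12] for another way to find hard submatrices. The example for (4) is related to the gap-Hamming problem [6].

### 1.2 Organization

Section 2 constructs the factors and proves (2). Section 3 proves (3) and (4) with random matrices. Section 4 lists what remains open. We write $[n]=\{1,\dots,n\}$.

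## 2 Construction and Upper Bound

In this section $r\ge2$ is fixed, and all constants depend only on $r$.

### 2.1 Background: chains of linear forms

A matrix of rank $r$ can be written as $M_{ij}=\ell_i(x^j)$, with linear forms $\ell_i$ on $\mathbb R^r$ and points $x^j\in\mathbb R^r$. Call $x$ *feasible* for a family of forms if $x\ne0$ and all the forms are nonnegative at $x$. To prove $\operatorname{rank}_+(M)\le q$, it suffices to find $q$ nonnegative vectors whose conic hull contains $(\ell_i(x))_i$ for every feasible $x$.

We will cut $\mathbb R^r$ into a small number of polyhedral cones. Forms that are nonnegative on a cone are handled by its extreme rays. A form that changes sign on the cone needs a generator of its own. The saving comes from letting one generator serve different forms on different cones.

For vectors $a,a'\in\mathbb R^r$ with positive entries, write $a\prec a'$ if
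$$a'_{k+1}/a'_k\ \ge\ 4r^2\,a_{k+1}/a_k\qquad(1\le k<r).$$
Then $a'_{k'}/a'_k\ge4r^2a_{k'}/a_k$ whenever $k<k'$.

**Definition 2 (Chain).** Nonempty sets $A_1,\dots,A_g$ of linear forms are a *chain* if there are linear coordinates $x_1,\dots,x_r$ and positive vectors $\sigma^b,\tau^b$ such that every $\ell\in A_b$ has a positive coefficient vector $a(\ell)$ in these coordinates, and
$$\sigma^b\prec a(\ell)\prec\tau^b\quad(\ell\in A_b),\qquad \tau^b\prec\sigma^{b+1}\quad(b<g).$$

The classes of a chain are disjoint, and nonempty subsets of them again form a chain. Forms are in *general position* if any $r$ of them are linearly independent.

**Lemma 2.1.** *For every $g$ there is an integer $K=K(r,g)$ such that any $n\ge K$ forms in general position contain a chain $A_1,\dots,A_g$ with $|A_b|\ge n/K$ for all $b$.*

*Proof.* Order the forms, and let brackets denote the determinant of $r$ forms. Fix $1\le k<r$. Write an increasing $(r+2)$-tuple as $(U,z_1,z_2,z_3,z_4,V)$, where $|U|=k-1$ and $|V|=r-k-1$. Put
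$$D_{ij}=[U,z_i,z_j,V],\qquad R_k=\frac{D_{13}D_{24}}{D_{12}D_{34}}=1+\frac{D_{14}D_{23}}{D_{12}D_{34}}.$$
The last equality is the Plücker relation.

By Ramsey's theorem, for every $N\ge r+3$ there is $N_0$ such that any $N_0$ of the forms contain a subsequence of length $N$ with two properties. All its increasing brackets have the same sign, which we make positive by a choice of orientation. Also, the set $\{k:R_k\ge2\}$ is the same for all its increasing $(r+2)$-tuples.

This set contains every $k$. To see this, take five forms $z_1,\dots,z_5$ between $U$ and $V$. The values of $R_k-1$ for $(z_1,\dots,z_4)$ and $(z_2,\dots,z_5)$ have product
$$\frac{D_{14}D_{23}}{D_{12}D_{34}}\cdot\frac{D_{25}D_{34}}{D_{23}D_{45}}=\frac{D_{14}D_{25}}{D_{12}D_{45}}\ge1,$$
because the last ratio is $R_k$ for $(z_1,z_2,z_4,z_5)$. So one of the two tuples has $R_k\ge2$.

Let $u_1,\dots,u_{r-1}$ be the first forms of the subsequence and $v_2,\dots,v_r$ the last. Define
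$$a_k(\ell)=[u_1,\dots,u_{k-1},\ell,v_{k+1},\dots,v_r]\qquad(k\in[r]).\tag{5}$$
Evaluating these functionals at $u_1,\dots,u_{r-1},v_r$ gives a nonsingular triangular matrix. Hence there are coordinates in which every form is $\ell(x)=\sum_ka_k(\ell)x_k$.

On the remaining forms of the subsequence all $a_k$ are positive. From each of these forms to the next, $a_{k+1}/a_k$ is multiplied by a value of $R_k$, so it at least doubles. Take $N$ large and keep every $\lceil\log_24r^2\rceil$-th of them. This gives $3g$ forms whose coefficient vectors satisfy
$$\sigma^1\prec e^1\prec\tau^1\prec\sigma^2\prec\dots\prec\sigma^g\prec e^g\prec\tau^g.\tag{6}$$

Call a set of $p=3g+2r-2$ forms *good* if its increasing brackets have one sign and its middle $3g$ forms satisfy (6) in the coordinates (5) defined by the others. We have shown that any $N_0$ forms contain a good set. By double counting, for $n\ge N_0$ there are at least $\binom np/\binom{N_0}p\ge\kappa n^p$ good sets, where $\kappa>0$ is a constant.

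Group the good sets by their $p-g$ members other than $e^1,\dots,e^g$. Some group has at least $\kappa n^g$ sets. Within this group the orientation, the coordinates and all $\sigma^b,\tau^b$ are fixed. Let $A_b$ consist of the forms that occur as $e^b$ in it. These sets form a chain, and $\prod_b|A_b|\ge\kappa n^g$ gives $|A_b|\ge\kappa n$. Take $K\ge\max(N_0,1/\kappa)$. ∎

We next describe how a chain behaves at a point $x\ne0$. For a positive vector $s$, let $\operatorname{lead}(s)$ be the least $k$ that maximizes $s_k|x_k|$. If $s\prec s'$, then $s'_k/s_k$ is strictly increasing in $k$, so $\operatorname{lead}(s)\le\operatorname{lead}(s')$.

The *type* of class $b$ at $x$ is $(k,k')=(\operatorname{lead}(\sigma^b),\operatorname{lead}(\tau^b))$. Call the class *active* if $k<k'$ and *quiet* if $k=k'$. The leading index never decreases along the chain, so at most $r-1$ classes are active.

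Suppose class $b$ has type $(k,k')$, and let $a=a(\ell)$ with $\ell\in A_b$. Comparison with $\sigma^b$ and $\tau^b$, respectively, gives
$$a_j|x_j|\le\frac{a_k|x_k|}{4r^2}\quad(j<k),\qquad a_j|x_j|\le\frac{a_{k'}|x_{k'}|}{4r^2}\quad(j>k').\tag{7}$$
In particular, if the class is quiet, then $\ell(x)$ has the sign of $x_k\ne0$, and
$$|\ell(x)|\ge\tfrac12\max_j a_j|x_j|.\tag{8}$$
Call a quiet class *positive* if this sign is positive.

**Lemma 2.2.** *Let $A_1,\dots,A_g$ be a chain and fix $k<k'$. For each $b$ let $y^b$ be a nonzero nonnegative vector indexed by $A_b$. One can multiply each $y^b$ by a positive scalar so that the functions*
$$f_b(x)=\min\{\ell(x)/y^b_\ell:\ y^b_\ell>0\}$$
*satisfy $f_b(x)\le f_c(x)$ whenever, at $x$, class $b$ has type $(k,k')$ and class $c$ is quiet and positive.*

*Proof.* With minima taken over the support of $y^b$, put
$$\alpha_b=\min_\ell\frac{a_k(\ell)}{y^b_\ell},\qquad\beta_b=\min_\ell\frac{a_{k'}(\ell)}{y^b_\ell},\qquad\varphi_b=\frac{\sigma^b_{k'}}{\sigma^b_k},\qquad\psi_b=\frac{\tau^b_{k'}}{\tau^b_k}.$$
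For any scaling we have $\varphi_b\le\beta_b/\alpha_b\le\psi_b$ and $\varphi_{b+1}\ge4r^2\psi_b$. Scale $y^2,\dots,y^g$ in turn so that $\beta_{b+1}=2r\psi_b\alpha_b$. Then
$$\beta_{b+1}\ge\beta_b,\qquad\alpha_b=\frac{\beta_{b+1}}{2r\psi_b}\ge\frac{2r\beta_{b+1}}{\varphi_{b+1}}\ge\alpha_{b+1}.\tag{9}$$

Let class $b$ have type $(k,k')$ at $x$, and let $a=a(\ell)$ with $\ell\in A_b$. For $j\le k'$,
$$a_j|x_j|\le a_{k'}\,\sigma^b_j|x_j|/\sigma^b_{k'}\le a_{k'}|x_k|/\varphi_b.$$
For $j\ge k$,
$$a_j|x_j|\le a_k\,\tau^b_j|x_j|/\tau^b_k\le a_k\psi_b|x_{k'}|.$$
By (7), both final bounds hold for every $j$. Summing over $j$, dividing by $y^b_\ell$ and minimizing over $\ell$ gives
$$f_b(x)\le r\min\{\beta_b|x_k|/\varphi_b,\ \alpha_b\psi_b|x_{k'}|\}.$$

If class $c$ is quiet and positive, (8) gives $f_c(x)\ge\frac12\max\{\alpha_c|x_k|,\beta_c|x_{k'}|\}$. For $c<b$, (9) gives $\alpha_c\ge\alpha_{b-1}\ge2r\beta_b/\varphi_b$. For $c>b$, it gives $\beta_c\ge\beta_{b+1}=2r\psi_b\alpha_b$. In both cases $f_c(x)\ge f_b(x)$. ∎

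### 2.2 Main Construction

Fix $g=2^s$ so large that $r^2(2s+1)^{r^2}\le g/2$. Identify $[g]$ with the binary strings of length $s$. Let $\mathcal H$ be the family of subsets of $[g]$ obtained by prescribing at most $r^2$ bits, so that $|\mathcal H|\le(2s+1)^{r^2}$. Any $r-1$ distinct strings can be told apart by at most $r^2$ bits, one for each pair. Therefore:

**(H)** For every $B\subset[g]$ with $|B|\le r-1$, there are pairwise disjoint sets $H_b\in\mathcal H$, $b\in B$, with $b\in H_b$.

Fix an integer $w\ge1$, and put $I_0=[w]$ and $I_h=[g]\times I_{h-1}$. A *tree of depth* $0$ is any family of forms indexed by $I_0$. A *tree of depth* $h$ is a family indexed by $I_h$ whose $g$ subfamilies, indexed by $\{b\}\times I_{h-1}$, are trees of depth $h-1$ and form a chain.

Define label sets $P_h$ and nonempty supports $S_\pi\subset I_h$ by $P_0=[w]$, $S_\pi=\{\pi\}$ for $\pi\in P_0$, and
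$$P_h=P_{h-1}\times\{(k,k'):1\le k<k'\le r\}\times\mathcal H,\qquad S_{(\pi,k,k',H)}=H\times S_\pi.$$
These do not depend on the tree. By the choice of $g$,
$$|P_h|\le(g/2)^hw=2^{-h}|I_h|.\tag{10}$$

The following procedure assigns to each tree nonnegative *generators* $y^\pi$, $\pi\in P_h$, with supports $S_\pi$. It also assigns a list of linear forms called *tests*.

**Algorithm 1 (Generators and tests of a tree of depth $h$).**

1. If $h=0$, return the unit vectors and no tests.
2. Otherwise, obtain the generators $y^{b,\pi}$ and the tests of each subtree $b\in[g]$.
3. For each $\pi\in P_{h-1}$ and $k<k'$, scale $y^{1,\pi},\dots,y^{g,\pi}$ as in Lemma 2.2. For each $H\in\mathcal H$, let $y^{(\pi,k,k',H)}$ equal the scaled $y^{b,\pi}$ on each subtree $b\in H$, and zero on the other subtrees.
4. Keep all tests of the subtrees. Add the chain coordinates $x_1,\dots,x_r$ and the forms $t_kx_k\pm t_{k'}x_{k'}$, for all $k<k'$ and all $t\in\{\sigma^1,\tau^1,\dots,\sigma^g,\tau^g\}$.

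The number $T_h$ of tests satisfies $T_h\le gT_{h-1}+2gr^2$, so $T_h\le4r^2g^h$. A *cell* is a maximal set of points on which each test has a constant sign in $\{-,0,+\}$.

**Lemma 2.3.** *Let $\Delta$ be a cell of a tree $(\ell_i)_{i\in I_h}$, and suppose $\Delta$ contains a feasible point. Then there are labels $\Pi\subset P_h$ with pairwise disjoint supports, and pivots $i(\pi)\in S_\pi$ for $\pi\in\Pi$, such that for every $x\in\Delta$:*

*(a) for each $\pi\in\Pi$, the minimum of $\ell_i(x)/y^\pi_i$ over $i\in S_\pi$ is attained at $i(\pi)$;*

*(b) $\ell_i(x)\ge0$ for every $i\notin\bigcup_{\pi\in\Pi}S_\pi$.*

*Proof.* For $h=0$ take $\Pi=P_0$. Let $h\ge1$. The tests added in step 4 ensure that $0\notin\Delta$ and that the types of all classes and the signs of the quiet ones are constant on $\Delta$. Since $\Delta$ contains a feasible point, all quiet classes are positive. Let $B$ be the set of active classes, let $(k_b,k_b')$ be their types, and choose the sets $H_b$ by (H).

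For $b\in B$, the cell $\Delta$ lies in a cell of subtree $b$, and that cell contains a point feasible for the subtree. Induction gives labels $\Pi_b$ and pivots $i_b(\pi)$. Let
$$\Pi=\{(\pi,k_b,k'_b,H_b):\ b\in B,\ \pi\in\Pi_b\},$$
with pivots $(b,i_b(\pi))$. The supports $H_b\times S_\pi$ are pairwise disjoint.

Consider one of these generators. By induction, the pivot attains the minimum within class $b$. Every other class in $H_b$ is quiet and positive, so by Lemma 2.2 its minimum is no smaller. This proves (a).

An index outside all the supports lies either in a quiet class, where its form is positive, or in an active class $b$ outside the supports from $\Pi_b$, where induction applies. This proves (b). ∎

### 2.3 Size of the Factors

**Theorem 2.1.** *For every $r$ there are $c_r>0$ and $C_r$ such that every nonnegative matrix $M$ with $n$ rows and rank at most $r$ satisfies*
$$\operatorname{rank}_+(M)\le C_r\,n^{1-c_r}.$$

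*Proof.* It suffices to treat rank exactly $r\ge2$.

First, we may assume that the row forms are in general position. Write $M=LR$, where $L$ has $r$ independent columns. The affine map $\Xi\mapsto(I+\Xi)L$ is onto the space of $n\times r$ matrices. Hence there are arbitrarily small $\Xi\ge0$ for which the rows of $(I+\Xi)L$ are in general position, and $(I+\Xi)M\ge0$. The condition $\operatorname{rank}_+\le q$ passes to limits: after the columns of $X$ are normalized to have sum one, both factors stay bounded.

Next, consider rows that form a tree of depth $h\ge1$ with $w=g^{2rh}$. For a cell $\Delta$ containing a feasible point, take $\Pi$ from Lemma 2.3. Define a linear map $E_\Delta$ by
$$(\ell_i(x))_{i\in I_h}=\sum_{\pi\in\Pi}\frac{\ell_{i(\pi)}(x)}{y^\pi_{i(\pi)}}\,y^\pi+E_\Delta x.\tag{11}$$
The supports are disjoint, so (a) and (b) say that $E_\Delta x\ge0$ on $\Delta$, and hence on its closure.

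This closure is a polyhedral cone. It is pointed because the coordinates are among the tests. Each extreme ray lies on a line cut out by $r-1$ tests, so there are at most $2T_h^{r-1}$ extreme rays. Their images under $E_\Delta$ are nonnegative and generate $E_\Delta x$ for every $x\in\Delta$. When $x$ is feasible, the coefficients of the $y^\pi$ in (11) are nonnegative too.

An arrangement of $T_h$ hyperplanes in $\mathbb R^r$ has $O(T_h^r)$ cells. By (10), the submatrix formed by the rows of the tree therefore has nonnegative rank at most
$$|P_h|+O(T_h^{2r})\le2^{-h}|I_h|+O(w)=O(2^{-h}|I_h|).\tag{12}$$

Finally, let $K=K(r,g)$. By Lemma 2.1 and induction on $h$, any $K^hw$ rows contain a tree of depth $h$. Remove such trees until fewer than $K^hw$ rows remain. Nonnegative rank is subadditive over a partition of the rows, and each remaining row costs at most one. Summing (12) over the trees gives
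$$\operatorname{rank}_+(M)\le O(2^{-h}n)+(Kg^{2r})^h.$$
Take $h=\lfloor\log n/\log(2Kg^{2r})\rfloor$, which is at least $1$ unless $n$ is bounded. The last term is then at most $2^{-h}n$. The theorem follows with $c_r=\log2/\log(2Kg^{2r})$. ∎

The correspondence recalled in Section 1 turns this into a statement about polytopes.

**Corollary 2.1.** *For every dimension $D$ there is $c>0$ such that every $D$-dimensional polytope with $n$ vertices, or with $n$ facets, has extension complexity $O_D(n^{1-c})$.*

## 3 Lower Bounds

### 3.1 Setting and Parameters

The notation of Section 2 is no longer needed. Fix an integer $d\ge3$ and an even integer $k\ge d/2-1$. Until Section 3.3, constants may depend on $d$ and $k$, and $n$ is large. Put
$$\delta=n^{-2/d},\qquad L=2^{k+5}k^{k+1},\qquad\lambda=2^kL^{k-1}.$$
Divide $[-1,1]^d$ into $n^d$ equal cubes, and let $G$ be the set of their centers. Define two subsets of $G\times G$:
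$$\mathcal A=\{L\delta\le\langle u,v\rangle<(L+1)\delta\},\qquad\mathcal B=\{0\le\langle u,v\rangle<k\delta\}.$$
Our matrix will have entries $\langle u,v\rangle^k$, which are much larger on $\mathcal A$ than on $\mathcal B$. We will show that one nonnegative rank-one term can account for very little of this difference.

Call $F\subset G\times G$ a *staircase* if its row sections are totally ordered by inclusion. Equivalently, they are initial segments of one linear order on $G$. The transpose of a staircase is a staircase. So is every set $\{(u,v):x(u)y(v)>t\}$ with $x,y\ge0$. For probability measures $\mu,\nu$ on $G$, define
$$V_\theta(\mu,\nu)=\max_{F\text{ staircase}}\big[(\mu\times\nu)(F\cap\mathcal A)-\theta\,(\mu\times\nu)(F\cap\mathcal B)\big].$$

**Lemma 3.1.** *Let $\mu_0$ be uniform on $G$. Then $V_\lambda(\mu_0,\mu_0)=O(n^{-1}\log^2n)$. Moreover, there is a constant $\rho>0$ such that $\mathcal A$ and $\mathcal B$ have $(\mu_0\times\mu_0)$-measure $(\rho+o(1))\delta$ and $(k\rho+o(1))\delta$, respectively.*

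*Proof.* Let $u,v$ be independent and uniform on $[-1,1]^d$, let $\bar u,\bar v$ be the centers of their cubes, and let $Z=\langle u,v\rangle$. By Cauchy–Schwarz and Plancherel,
$$\big|\mathbb E\,f(u)g(v)e^{i\xi Z}\big|\le C\min(1,|\xi|^{-d/2})\,\|f\|_2\|g\|_2.\tag{13}$$
The right side is integrable in $\xi$, so $Z$ has a bounded continuous density. Its value $\rho$ at zero is positive, because each $u_jv_j$ has a density bounded below near zero.

We have $|Z-\langle\bar u,\bar v\rangle|\le2d/n$. So replacing $\langle\bar u,\bar v\rangle$ by $Z$ in the definitions of $\mathcal A$ and $\mathcal B$ changes these events on a set of probability $O(1/n)=o(\delta)$. This proves the second assertion.

Let $F$ be a staircase. Write each row section as a disjoint union of dyadic intervals of the underlying order, at most one of each length. There are $O(\log n)$ lengths. The intervals of one length give rectangles with pairwise disjoint row sets and pairwise disjoint column sets. Applying (13) to each rectangle, and Cauchy–Schwarz within each length, we obtain
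$$\big|\mathbb E\,\mathbf 1_F(\bar u,\bar v)e^{i\xi Z}\big|\le C\log n\,\min(1,|\xi|^{-d/2}).$$

Put $p_j=\Pr\{(\bar u,\bar v)\in F,\ j\delta\le Z<(j+1)\delta\}$, and let $\nabla p_j=p_{j+1}-p_j$. Fourier inversion gives, for every $j$,
$$|\nabla^kp_j|\le C\delta\log n\int_{\mathbb R}\min(1,|\xi|\delta)^k\min(1,|\xi|^{-d/2})\,d\xi.$$
Since $k\ge d/2-1$, the integral is $O(\delta^{d/2-1}\log(1/\delta))$. Hence $|\nabla^kp_j|=O(n^{-1}\log^2n)$.

Now use Newton's formula $p_L=\sum_{i=0}^L\binom Li\nabla^ip_0$. The terms with $i\ge k$ are bounded combinations of $k$-th differences. The terms with $i<k$ add up to at most $2^kL^{k-1}(p_0+\dots+p_{k-1})$. Thus
$$p_L\le\lambda(p_0+\dots+p_{k-1})+O(n^{-1}\log^2n).$$
Together with the rounding error $O(1/n)$, this proves the first assertion. ∎

The grid has $n^d$ points. The next lemma keeps only $n$ of them and loses only logarithmic factors.

**Lemma 3.2.** *Let $\theta\ge1$ be a constant, and let $\mu,\nu$ be probability measures on $G$. Let $\hat\mu$ be the empirical measure of $n$ independent samples from $\mu$. With probability at least $1-1/n$,*
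$$V_{4\theta}(\hat\mu,\nu)\le C\log n\,\big(V_\theta(\mu,\nu)+n^{-1}\log^2n\big).$$

*Proof.* Fix a linear order on $G$. For $u\in G$ and an initial segment $J$, possibly empty, put
$$a(u,J)=\nu\{v\in J:(u,v)\in\mathcal A\},\qquad b(u,J)=\theta\,\nu\{v\in J:(u,v)\in\mathcal B\}.$$
Then $\mathbb E_\mu\max_J(a-b)\le V_\theta(\mu,\nu)$. We must bound $\mathbb E_{\hat\mu}\phi$ for all orders at once, where $\phi(u)=\max_J(a-4b)\in[0,1]$.

Let $t\in[1/n,1]$ be a power of $1/2$. Draw $s=\lceil Ct^{-1}\log n\rceil$ independent points from $\nu$, and define $\tilde a,\tilde b$ using their empirical measure in place of $\nu$. There are at most $|G|(|G|+1)$ pairs $(u,J)$. By Bernstein's inequality and a union bound, some outcome satisfies
$$|\tilde a-a|\le(a+t)/10,\qquad|\tilde b-b|\le(b+t)/10$$
for all of them. Fix such an outcome and let
$$S=\{u:\max_J(\tilde a-2\tilde b)\ge t/2\}.$$

If $a-4b\ge t$, then $\tilde a-2\tilde b\ge0.9a-2.2b-0.3t\ge t/2$. So $S$ contains $\{\phi\ge t\}$. If $\tilde a-2\tilde b\ge t/2$, then $1.1a-1.8b\ge0.2t$, and so $a-b\ge t/6$. By Markov's inequality, $\mu(S)\le6V_\theta(\mu,\nu)/t$.

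The set $S$ is determined by the $s$ points listed in the given order. It therefore belongs to a family of at most $|G|^s$ sets that depends neither on the order nor on $\hat\mu$. For a fixed set, the Chernoff bound gives $\Pr\{\hat\mu(S)>2\mu(S)+z/n\}\le e^{-z}$. Take $z=s\log|G|+2\log n$, and take a union bound over the family and over $t$. With probability at least $1-1/n$, for all orders and all $t$,
$$t\,\hat\mu\{\phi\ge t\}\le12V_\theta(\mu,\nu)+Cn^{-1}\log^2n.$$
The lemma follows from $\phi\le2/n+\sum_t2t\,\mathbf 1\{\phi\ge t\}$, where the sum has $O(\log n)$ terms. ∎

### 3.2 Random Matrices of Fixed Rank

**Theorem 3.1.** *Let $d\ge3$, and let $k\ge d/2-1$ be even. Choose $u_1,\dots,u_n,v_1,\dots,v_n$ independently and uniformly from $G$, and put $M_{ij}=\langle u_i,v_j\rangle^k$. Then $M\ge0$ has rank at most $\binom{d+k-1}{k}$, and with probability tending to one,*
$$\operatorname{rank}_+(M)\ge c_{d,k}\,\frac{n^{1-2/d}}{\log^4n}.$$

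*Proof.* The rank is at most the dimension of the space of homogeneous polynomials of degree $k$ in $d$ variables, which is the stated binomial coefficient.

Let $\hat\mu,\hat\nu$ be the empirical measures of the $u_i$ and the $v_j$. Since $|G|\ge n^3$, the sampled points are distinct with probability tending to one. Apply Lemma 3.1, then Lemma 3.2 to the rows, and then Lemma 3.2 to the columns with the rows held fixed. With probability tending to one,
$$V_{16\lambda}(\hat\mu,\hat\nu)=O(n^{-1}\log^4n).\tag{14}$$

Define $W_{ij}=\mathbf 1_{\mathcal A}(u_i,v_j)-16\lambda\,\mathbf 1_{\mathcal B}(u_i,v_j)$. The numbers of pairs $(u_i,v_j)$ in $\mathcal A$ and $\mathcal B$ have means $(\rho+o(1))\delta n^2$ and $(k\rho+o(1))\delta n^2$. Only pairs in a common row or column are dependent, so the variances are $O(\delta n^3)=o(\delta^2n^4)$. Hence, with probability tending to one,
$$\langle W,M\rangle\ge\rho\,\delta^{k+1}n^2\big(L^k-16\lambda k^{k+1}-o(1)\big)\ge c\,\delta^{k+1}n^2,\tag{15}$$
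because $16\lambda k^{k+1}=L^k/2$.

Let $xy^\top$ be one term of a nonnegative factorization of $M$. Wherever $W_{ij}\ne0$, we have $0\le x_iy_j\le M_{ij}\le\Lambda:=((L+1)\delta)^k$. The level sets of $xy^\top$ are staircases, so (14) gives
$$\langle W,xy^\top\rangle=\int_0^\Lambda\sum_{x_iy_j>t}W_{ij}\,dt\le\Lambda n^2V_{16\lambda}(\hat\mu,\hat\nu)=O(\delta^kn\log^4n).$$
Comparison with (15) shows that the factorization has $\Omega(\delta n/\log^4n)$ terms. ∎

Taking $d=2k+2$ gives rank at most $2^{3k+1}$ and exponent $1-1/(k+1)$, which proves (3). Taking $(d,k)=(5,2)$ and $(6,2)$ gives
$$q_{15}(n)\ge n^{3/5-o(1)},\qquad q_{21}(n)\ge n^{2/3-o(1)}.$$
Forming a pyramid adds one dimension and one vertex, and it does not lower extension complexity. We therefore obtain the following.

**Corollary 3.1.** *In every dimension $D\ge14$ there are polytopes with at most $n$ vertices and extension complexity at least $n^{3/5-o(1)}$. In particular, the $O(\sqrt n)$ conjecture of [13] is false. For every $\varepsilon>0$ there is a fixed dimension in which $n^{1-\varepsilon}$ is exceeded for all large $n$.*

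### 3.3 Approximate Factorization

By Theorem 2.1, a linear lower bound requires growing rank. A polylogarithmic rank is enough, and the obstruction then survives a constant error in the Frobenius norm.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for every large $n$, some nonnegative $n\times n$ matrix $M$ of rank at most $C\log^2n$ satisfies*
$$\|M-XY\|_F>0.07\,\|M\|_F$$
*for all nonnegative $X,Y$ of inner dimension $q\le cn$.*

*Proof.* Let $a=\lceil C_0\log n\rceil$ and $d=1000a$, where $C_0$ is a large constant. Take independent standard Gaussian vectors $u_i,v_j\in\mathbb R^d$, and put
$$Z_{ij}=\langle u_i,v_j\rangle/\sqrt d,\qquad M_{ij}=(1+Z_{ij})^2,\qquad W_{ij}=\mathbf 1\{\tfrac12\le Z_{ij}\le\tfrac32\}-0.4.$$
The rank of $M$ is at most $\binom{d+2}2$. Each $Z_{ij}$ tends to a standard normal variable, with all moments. Entries in distinct rows and columns are independent. Chebyshev's inequality and evaluation of the Gaussian integrals give, in probability,
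$$n^{-2}\langle W,M\rangle\to0.1103\ldots,\qquad n^{-2}\|W\|_F^2\to0.2083\ldots,\qquad n^{-2}\|M\|_F^2\to10.\tag{16}$$

Write $W(A,B)$ for the sum of $W$ over $A\times B$. We claim that, with probability tending to one,
$$W(A,B)\le Cn\quad\text{for all }A,B\subset[n].\tag{17}$$

For $|S|\le a$, let $\Gamma_S=(\langle u_i,u_{i'}\rangle/d)_{i,i'\in S}$. The determinant of $d\,\Gamma_S$ is a product of $|S|$ independent chi-square variables, each with at least $d-a$ degrees of freedom. Since $\mathbb E(\chi^2_m)^{-a}\le(m-2a)^{-a}$, Markov's inequality gives
$$\Pr\{\det\Gamma_S<0.996^{|S|}\}\le(0.996/0.997)^{a|S|}\le n^{-2|S|}.$$
So we may condition on vectors $u_i$ for which $\det\Gamma_S\ge0.996^{|S|}$ whenever $|S|\le a$.

For each $j$, the vector $(Z_{ij})_{i\in S}$ is now Gaussian with covariance $\Gamma_S$. It lies in $[\frac12,\frac32]^S$ with probability at most $\omega^{|S|}$, where $\omega=(2\pi\cdot0.996)^{-1/2}<0.4$. Expanding the product over $i\in A$ gives, for $|A|\le a$,
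$$\mathbb E\exp\Big(\theta\sum_{i\in A}W_{ij}\Big)\le\big[(1+\omega(e^\theta-1))e^{-0.4\theta}\big]^{|A|}\le e^{-\eta|A|}$$
with small absolute constants $\theta,\eta>0$. The columns are conditionally independent, so
$$\Pr\{W(A,B)\ge z\}\le e^{-\theta z-\eta|A||B|}.$$

A union bound over $4^n$ rectangles proves (17) for $|A|\le a$. By symmetry it holds for $|B|\le a$. A union bound over $n^{2a}$ rectangles shows that every $a\times a$ rectangle has negative sum when $C_0$ is large. By averaging, so does every rectangle with both sides at least $a$. This proves (17).

Next let $x,y\ge0$. For $p\ge0$, let $\alpha_p$ be the length of the set of $t>0$ for which $2^p\le\#\{i:x_i>t\}<2^{p+1}$. Define $\beta_p$ likewise for $y$. Since $\alpha_p$ is at most the $2^p$-th largest entry of $x$, we have $\sum_p2^p\alpha_p^2\le2\|x\|^2$, and similarly for $y$. Integrate (17) and the trivial bound $W(A,B)\le|A||B|$ over the level sets of $x$ and $y$. This gives
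$$\langle W,xy^\top\rangle\le\sum_{p,p'}\alpha_p\beta_{p'}\min(Cn,2^{p+p'+2})\le C'\sqrt n\,\|x\|\|y\|.$$
The last step is Schur's test: the matrix with entries $2^{-(p+p')/2}\min(Cn,2^{p+p'+2})$ has row and column sums $O(\sqrt n)$.

The $q$ rank-one terms of $XY$ have nonnegative inner products with each other, so their squared norms add up to at most $\|XY\|_F^2$. By Cauchy–Schwarz, $\langle W,XY\rangle\le C'\sqrt{nq}\,\|XY\|_F$.

If $\|M-XY\|_F\le0.07\|M\|_F$, then (16) gives $\langle W,XY\rangle\ge0.008n^2$ and $\|XY\|_F\le4n$. Hence $q=\Omega(n)$. ∎

This also proves (4).

## 4 Conclusions

Every nonnegative matrix of bounded rank has exact nonnegative factors whose inner dimension is smaller than $n$ by a power of $n$. That power must shrink to zero as the rank grows. At rank $O(\log^2n)$, model (1) may need factors with a constant fraction as many entries as the matrix itself, even to reach 7% error. Low rank and small nonnegative factors are therefore very different assumptions on a nonnegative matrix.

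We have not determined the optimal exponent for any $r\ge3$. The constant $c_r$ in Theorem 2.1 comes from hypergraph Ramsey numbers and is far below the limit $O(1/\log r)$ set by Theorem 3.1. For $r=3$, Shitov's bound is much stronger than ours. Our results also leave open whether $O(\sqrt n)$ holds in dimensions $2$ through $13$.
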